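# Learning Tree-Shaped Deterministic Circuits from Data Missing Not at Random, with Order-Optimal Error in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** When training data are missing not at random, the conservative way to learn a probabilistic circuit keeps every weight vector supported by some completion of the data. The resulting credal set can be uninformative even if very few records are incomplete. We show that this loss is avoidable. Suppose that the records are drawn independently from a tree-shaped deterministic circuit of known structure, and that an arbitrary mechanism leaves an expected fraction at most $\varepsilon$ of them incomplete. We give a polynomial-time algorithm that finds weights whose distribution is within $O(\varepsilon)$ of the truth in total variation. The constant is absolute, nothing is assumed about the weights or the depth, and no estimator can guarantee error below $\varepsilon/2$. For corrupted rather than incomplete records, efficient statistical query algorithms are known not to reach this accuracy, even for product distributions.

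**Keywords:** probabilistic circuits · non-ignorable missing data · credal sets · robust estimation.

## 1 Introduction

This paper gives a polynomial-time algorithm for learning the weights of a tree-shaped deterministic circuit from non-ignorably incomplete data. When the structure is correct, its worst-case error is optimal up to a constant factor.

If data are missing not at random (MNAR), the distribution that produced them is only partially identified [16]. The conservative inference rule responds by reasoning over all completions [20]. Villanueva Llerena, Mauá and Antonucci [19] made this rule tractable at prediction time for class-factorized, tree-shaped deterministic circuits, such as Generative Decision Trees. For incomplete training data they fix the structure and replace each weight by an interval. They note that the intervals are loose, since dependencies among the weights are lost.

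How much can be learned, efficiently, from such training data? If a fraction $\varepsilon$ of the records is incomplete, any two distributions compatible with the observations are within $\varepsilon$ in total variation. Yet the interval model can have diameter close to 1. Minimum distance estimation [22] has error $O(\varepsilon)$, but takes exponential time. We achieve $O(\varepsilon)$ in polynomial time for every tree-shaped deterministic structure. Bayesian networks with known graph, bounded treewidth and bounded domains are covered as a consequence.

For complete data, learning the weights of deterministic circuits is well understood [14]. The closest results for our problem come from robust statistics, where an incomplete record can be treated as a corrupted one. For product distributions, Diakonikolas et al. [8] obtained error $\tilde O(\sqrt\varepsilon)$. Arulandu, Diakonikolas, Kane and Li [1] improved this to $O(\varepsilon\log(1/\varepsilon))$. Cheng et al. [5] obtained nearly linear error for Bayesian networks with balanced parameters and no rare parent configurations.

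That route meets a barrier. Given a distribution $\varepsilon$-close to a product distribution, a statistical query algorithm with error $o(\varepsilon\log(1/\varepsilon)/\log\log(1/\varepsilon))$ needs superpolynomially many queries or superpolynomial precision [1, Theorem 1.10]. Our algorithm uses only statistical queries, so it separates missingness from corruption in that model.

Error $O(\varepsilon)$ is known for Gaussians when outliers can only be added [9], a guarantee that does not cover deletions. Gaussian estimation has also been studied under realizable contamination, where every record escapes the non-ignorable mechanism with probability at least $1-\varepsilon$ [10, 15, 21]. Our mechanism may instead suppress an entire event. To our knowledge, the $O(\varepsilon)$ bound is new in this setting even for product distributions.

The algorithm exploits the fact that missingness only removes probability mass, so that every nonnegative function gives a one-sided constraint on the true distribution. Our main technical result (Theorem 2) shows that squares of functions from a space of polynomial dimension give enough constraints.

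## 2 Probabilistic Circuits and Incomplete Records

Variables are categorical. Circuits are smooth, decomposable and tree-shaped, with indicator leaves. They are also *uniformly deterministic* [19]: for all positive weights, at most one child of each sum node is nonzero at any complete realization. Without changing the family of distributions, we let every internal node have two children and normalize the weights at each sum node. A child $e$ of a sum node $v=v(e)$ is called a *choice* and has a weight $w_e\ge0$. The *depth* is the largest number of nodes on a path from the root to a leaf.

A *trace* $x$ is a set of nodes obtained by starting at the root, taking both children of each product node and one child of each sum node. Its probability is $P_w(x)=\prod_{e\in x}w_e$. By determinism, traces correspond one-to-one to the realizations that the structure can generate, and the correspondence is computable in linear time. We identify the two, and treat a circuit simply as a tree of sums and products.

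For a measure $\mu$ we write $\mu(f)=\sum_x\mu(x)f(x)$. The indicator of $c\in x$ is $1_c$, and $\mu(c)=\mu(1_c)$. Total variation is $d_{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$. The symbols $\lesssim$ and $O(\cdot)$ hide absolute constants. We use three kinds of functions.

- A *linear statistic* is a function $\sum_c h_c1_c$. Constants are included, through the root.
- A *score* at $U=P_u$ is a linear statistic $\ell=\sum_e t_e1_e$ with $\sum_{e:v(e)=v}u_et_e=0$ for each sum node $v$. The contributions of the sum nodes are martingale differences, so $U(\ell)=0$ and $U(\ell^2)=\sum_eU(e)t_e^2$.
- A *rooted subtree* is a set $A$ of nodes closed under taking parents, and $1_A=\prod_{c\in A}1_c$. A function has *order* $m$ if it equals $\sum_Aa_A1_A$, over rooted subtrees with at most $m$ nodes, with $\sum_A|a_A|\le2^m$.

Orders add under multiplication. There are at most $4^m$ rooted subtrees with at most $m$ nodes.

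Records are drawn independently from $P=P_w$. An unknown randomized mechanism, applied independently to each record, sees the whole record and hides any of its entries. We assume only that the overall probability of an incomplete record is at most $\varepsilon<1/2$. The complete records are then independent draws from a distribution $Q$ with

$$(1-\varepsilon)Q\le P. \tag{1}$$

We need a version of Brent's balancing of formulas [3].

**Lemma 1.** *From a circuit with $n$ nodes one can compute in polynomial time a circuit of depth $O(\log n)$ and an efficiently computable bijection between their traces, with the following properties. Every distribution with positive weights on the first circuit is one on the second. Every node indicator of the first is a sum of distinct node indicators of the second.*

*Proof.* If there are $k\ge2$ leaves, choose a node $a$ whose subtree $T_a$ has between $k/3$ and $2k/3$ of them. Let $T^+$ be the product of the subtrees that hang off product nodes on the path to $a$. A trace containing $a$ amounts to a trace of $T_a$ and a trace of $T^+$.

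Let $v$ be the lowest sum node strictly above $a$, if there is one. Obtain $T^-$ by replacing the subtree of $v$ with that of its child not leading to $a$. The traces avoiding $a$ are the traces of $T^-$.

Output $T^-+(T_a\times T^+)$, omitting absent parts, and recurse on the three parts. Each has at most $2k/3$ leaves, so the depth is $O(\log n)$.

Given $a\in x$, the traces of $T_a$ and $T^+$ are independent. Given $a\notin x$, the law is proportional to a product of positive node factors on $T^-$, which can be normalized from the leaves up. On each of the two branches, an original indicator is 0, 1, or a node indicator of one part. Both claims follow by induction. □

## 3 Tractable Learning from Non-Ignorable Training Data

Consider $d$ independent fair bits, and let a fraction $\varepsilon$ of the records be blank at random. Filling the blanks with zeros or with ones gives product distributions with means $(1\mp\varepsilon)/2$. Their distance tends to 1 as $\varepsilon\sqrt d\to\infty$. Thus even the exact set of circuits fitted to completions is too large.

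Fitting only the complete records is not optimal either. If the blank records are the $\varepsilon$-fraction with the most ones, the mean number of ones shifts by $\Theta(\varepsilon\sqrt{\log(1/\varepsilon)})$ standard deviations for large $d$. The fitted product distribution has error of that order.

**Theorem 1.** *There are an absolute constant $C$ and a randomized algorithm with the following property. The input is a tree-shaped, uniformly deterministic structure with $n$ nodes, numbers $\varepsilon,\beta\in(0,1/2)$, and independent records from an unknown $P_w$ on that structure. An arbitrary mechanism makes a record incomplete with overall probability at most $\varepsilon$. Using $\mathrm{poly}(n,1/\varepsilon,\log(1/\beta))$ records and time, the algorithm returns weights $\hat w$ for the same structure such that, with probability at least $1-\beta$,*

$$d_{TV}(P_{\hat w},P_w)\le C\varepsilon .$$

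The bound is optimal up to $C$. Take one bit that equals 1 with probability $\varepsilon$ and is hidden exactly when it does. It cannot be distinguished from a bit that is always 0 and is hidden with probability $\varepsilon$. So no estimator can guarantee error below $\varepsilon/2$.

The algorithm rests on the next result. It says that the set where a linear statistic is negative can be approximated by a square of small order, which stays bounded on average under all the weightings that we need.

**Theorem 2.** *There is an absolute constant $K$ such that the following holds. Let $U$ be the distribution of a circuit with positive weights and depth at most $D$, and let $h$ be a linear statistic. There is a function $g$ of order $KD$ with*

$$U\big(|h|\cdot|g^2-1_{\{h<0\}}|\big)\le \tfrac18U(|h|) \tag{2}$$

*and, for every linear statistic $h'$ and $k\in\{1,2\}$,*

$$U(|h'|^kg^2)\le4\,U(|h'|^k). \tag{3}$$

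We prove it after the conclusion. The algorithm has four parts, which we describe before analyzing it.

**Reference circuit.** Mix the empirical distribution of the complete records with a small multiple of a circuit distribution with positive weights. Let $u$ be the resulting relative frequencies of the choices, and put $U=P_u$. In a tree, relative frequencies reproduce the node marginals. With polynomially many records we therefore have $u>0$ and $|U(c)-Q(c)|\le\varepsilon/n$ for all $c$. Near $U$, the model is linear up to error $O(\varepsilon)$.

**Lemma 2.** *(a) There are a score $\ell$ with coefficients in $[-1,2]$ and a linear statistic $S$ with coefficients in $[0,2]$ such that $\Omega=\ell^2+S$ satisfies $U(\Omega)\le C_0\varepsilon$, for an absolute $C_0$, and*

$$\|P-(1+\ell)U\|_1\lesssim\varepsilon, \tag{4}$$

$$(1-\varepsilon)Q\le(1+\ell+\Omega)U+4\Omega Q\quad\text{pointwise}. \tag{5}$$

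*(b) If $\ell'$ is a score with coefficients $t_e\ge-1$, then $\|P_{u(1+t)}-(1+\ell')U\|_1\lesssim U(\ell'^2)$.*

*Proof.* Let $u^Q_e=Q(e)/Q(v(e))$, chosen arbitrarily at nodes of probability zero. By (1),

$$\sum_eQ(e)\log\frac{u^Q_e}{w_e}=KL(Q\|P)-KL(Q\|P_{u^Q})\le2\varepsilon .$$

Relative entropy dominates squared Hellinger distance, so $\sum_e\big(\sqrt{Q(e)}-\sqrt{Q(v(e))w_e}\big)^2\le2\varepsilon$. Replacing $Q$ by $U$ changes each difference by at most $2\sqrt{\varepsilon/n}$. Hence

$$\sum_eU(e)\big(\sqrt{w_e/u_e}-1\big)^2\lesssim\varepsilon .$$

Put $d_e=\min(w_e/u_e-1,1)$. Its mean at a sum node $v$ is $\bar d_v=-\sum_{e:v(e)=v}u_e(w_e/u_e-2)_+\in[-1,0]$. Define

$$\ell=\sum_e(d_e-\bar d_{v(e)})1_e,\qquad S=\sum_e(d_e^2-\bar d_{v(e)})1_e .$$

Both $d_e^2$ and $(w_e/u_e-2)_+$ are $O\big((\sqrt{w_e/u_e}-1)^2\big)$, so $U(\Omega)\lesssim\varepsilon$.

If $\Omega(x)<1/4$, then $|d_e|<1/2$ for all $e\in x$. From $d-d^2\le\log(1+d)\le d$ we get $\ell-S\le\log(P/U)\le\ell$, and so

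$$1+\ell-S\le P/U\le1+\ell+\ell^2 .$$

With (1), this gives (5) at such $x$. At the other traces, (5) holds because $4\Omega\ge1$ and $1+\ell+\ell^2>0$. At those traces we also have $1+|\ell|\le6\Omega$. Thus $(1+\ell-P/U)_+\le6\Omega$ everywhere. Since $P$ and $(1+\ell)U$ both have total mass 1, (4) follows.

For (b), repeat the proof of (4) with $d_e=t_e$ and $\bar d_v=0$. □

From now on, nodes and rooted subtrees refer to the balanced circuit of Lemma 1, while scores still refer to the original circuit. Let $D=\Theta(\log n)$ bound the balanced depth. By Lemma 1, $\ell$ and $S$ are linear statistics with polynomially bounded coefficients.

Fix $m=O(D)$, with $m\ge D$, so large that $g^2$ and $\Omega g^2$ have order $m$ whenever $g$ has order $KD$, and that the absolute coefficients of $1+\ell$ sum to at most $2^m$. Let $\delta<1/4$ be a small absolute constant, fixed below, and put $\zeta=\delta\varepsilon2^{-m}$.

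**Quantile fit.** The algorithm maintains a function $\pi$ from traces to $[0,1]$. It plays the role of $\pi^*=Q/(Q+U)$. Given $\pi$, put

$$J=1_{\{\pi\le2/3\}},\qquad \rho=\frac{J\pi}{1-\pi}\in[0,2],$$

where any expression with the factor $J$ is 0 when $J=0$. We fit a linear statistic $H=\sum_c\theta_c1_c$ to $\rho$ by smoothed quantile regression [13]. Let $R$ be $(H-\rho)/\varepsilon$ clipped to $[0,1]$. We require

$$|U((R-\delta)1_c)|\le\zeta\ \text{ for all }c,\qquad U((R-\delta)H)\le\varepsilon. \tag{6}$$

To obtain (6), let $\Psi(0)=0$ and let $\Psi'(s)$ be $s/\varepsilon$ clipped to $[0,1]$. With $\mu=\zeta^2/16$, minimize

$$U\big(\Psi(H-\rho)-\delta(H-\rho)\big)+\tfrac\mu2\|\theta\|^2 .$$

The first term is always at least $-\varepsilon$, and is at most 1 at $\theta=0$. So the minimizer has $\mu\|\theta\|^2\le4$. It also has $U((R-\delta)1_c)=-\mu\theta_c$. It therefore satisfies (6) with $\zeta/2$ and 0 on the right-hand sides. The objective is smooth and strongly convex, with polynomial condition number. Gradient descent with samples from $U$ thus finds a solution of (6) in polynomial time.

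**Calibration.** Put $\lambda=(1-R)J$. Consider the tests

$$\varphi=1-J,\qquad\varphi=\frac J{1-\pi},\qquad\varphi=\frac{\lambda1_A}{1-\pi},$$

where $A$ ranges over rooted subtrees with at most $m$ nodes. There are polynomially many tests, and they take values in $[0,3]$. Using fresh samples, estimate to within $\zeta/4$ each discrepancy

$$Q((1-\pi)\varphi)-U(\pi\varphi)=(Q+U)((\pi^*-\pi)\varphi).$$

If an estimate exceeds $\zeta/2$ in absolute value, add $\pm\zeta\varphi/72$ to $\pi$, with the sign of that estimate. Then clip $\pi$ to $[0,1]$ and repeat the quantile fit. This is the boosting argument used for regularity and multicalibration [11, 18].

Each update lowers $(Q+U)((\pi-\pi^*)^2)$ by at least $\zeta^2/288$. Starting from $\pi=1/2$, the process stops after $O(\zeta^{-2})$ rounds. The function $\pi$ is evaluated by replaying the updates, and rounding to polynomially many bits changes the potential negligibly.

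At the end, all discrepancies are at most $\zeta$. In particular,

$$|Q(J)-U(\rho)|\le\varepsilon,\qquad |Q(\lambda F)-U(\lambda\rho F)|\le\varepsilon\ \text{ for all }F\text{ of order }m. \tag{7}$$

**Output.** Among scores $\hat\ell$ with coefficients $\hat t_e\in[-1,2]$ and $U(\hat\ell^2)\le C_0\varepsilon$, minimize $U(|1+\hat\ell-H|)$ to within $\varepsilon$. This is a convex problem with polynomially bounded data, solvable by stochastic subgradient descent. Return $\hat w_e=u_e(1+\hat t_e)$.

*Proof of Theorem 1.* Polynomially many samples make all the estimates above accurate with probability $1-\beta$. Assume that they are. Let $h=1+\ell-H$ and $\eta=U(|h|)$. We show that $\eta\lesssim\varepsilon$. By (1) and (4),

$$\|Q-(1+\ell)U\|_1\lesssim\varepsilon. \tag{8}$$

*The event $E=\{J=0\}$ is rare.* The first test gives $Q(E)\ge2U(E)-3\zeta$. By (8) and Cauchy–Schwarz, $Q(E)\le U(E)+O(\sqrt{\varepsilon U(E)}+\varepsilon)$. Hence $U(E)$ and $Q(E)$ are $O(\varepsilon)$.

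*The fit is close to $\rho$.* Note that $(R-\delta)J=(1-\delta)J-\lambda$. Using (7), then (8) and the bound on $Q(E)$, and then (6), we get

$$U((R-\delta)\rho)=Q((R-\delta)J)+O(\varepsilon)=U((R-\delta)(1+\ell))+O(\varepsilon)=O(\varepsilon).$$

Pointwise, $\delta|H-\rho|\le(R-\delta)(H-\rho)+\varepsilon$. So (6) gives $U(|H-\rho|)\lesssim\varepsilon$. By (7), $U(\rho)=1+O(\varepsilon)$, and therefore $U(h)=O(\varepsilon)$. Since $|h|\le1+|\ell|+|\rho-H|$, we also have

$$U(|h|1_{E'})\lesssim\varepsilon\quad\text{whenever }U(E')\lesssim\varepsilon. \tag{9}$$

*The weight $\lambda$ keeps most of $|h|$.* Let $E_0$ be the event that the trace contains a node with $U(c)<\zeta/\delta$. There are at most $2^m$ nodes, so $U(E_0)\le\varepsilon$. By (6), the function $R'=R(1-1_{E_0})$ has $U(R'\mid c)\le2\delta$ for every node $c$. Lemmas 3(b) and 4, proved after the conclusion, give $U(|h|R')\le\eta/8$ once $\delta$ is a small enough absolute constant. Since $1-\lambda\le R'+1_{E_0}+1_E$, (9) yields

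$$U(|h|(1-\lambda))\le\eta/8+O(\varepsilon).$$

*Upper bound.* Take $g$ from Theorem 2. By (2) and the last display,

$$U(\lambda hg^2)\le U(h1_{\{h<0\}})+U(|h|(1-\lambda))+\eta/8\le-\eta/4+O(\varepsilon), \tag{10}$$

because $U(h1_{\{h<0\}})=(U(h)-\eta)/2$.

*Lower bound.* Multiply (5) by $\lambda g^2\ge0$ and sum over traces. Applying (7) to $g^2$ and $\Omega g^2$ gives

$$(1-\varepsilon)U(\lambda\rho g^2)\le U(\lambda(1+\ell)g^2)+9\,U(\Omega g^2)+5\varepsilon .$$

By (3), $U(g^2)\le4$ and $U(\Omega g^2)\le4U(\Omega)\lesssim\varepsilon$. Also $H\le\rho+\varepsilon$ wherever $\lambda>0$. It follows that $U(\lambda hg^2)\ge-O(\varepsilon)$.

Comparing with (10) gives $\eta\lesssim\varepsilon$. The score $\ell$ is feasible in the output step, so $U(|\hat\ell-\ell|)\le2\eta+\varepsilon$. Lemma 2 now gives $\|P_{\hat w}-P\|_1\lesssim\varepsilon$. □

## 4 Credal Sets and Cautious Classification

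Any two distributions satisfying (1) are within $\varepsilon$ of each other. Hence the ball of radius $(C+1)\varepsilon$ around $P_{\hat w}$ is, with probability $1-\beta$, a credal set containing every distribution compatible with the law of the observations. Its diameter does not grow with the circuit.

The learned circuit can also be used when features are missing at prediction time. Given observed features $\mathbf o$, a class $y'$ *dominates* $y$ if $P_{\hat w}(y',\mathbf o,\mathbf u)>P_{\hat w}(y,\mathbf o,\mathbf u)$ for every completion $\mathbf u$. This is the test studied in [19] for class-factorized circuits. Let $\Gamma(\mathbf o)$ be the set of undominated classes.

**Corollary 1.** *In the setting of Theorem 1, let $r^*$ be the Bayes error for predicting a target $Y$ from all the other variables. With probability at least $1-\beta$ over training, every prediction-time missingness mechanism satisfies $\Pr(Y\notin\Gamma(\mathbf O))\le r^*+2C\varepsilon$.*

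*Proof.* Let $\hat y$ be a Bayes classifier for $P_{\hat w}$ on complete features. The risk of any classifier changes by at most $C\varepsilon$ between $P_{\hat w}$ and $P$. So $\hat y$ has risk at most $r^*+2C\varepsilon$ under $P$. Its prediction is never dominated, because the true features are one of the completions. □

**Corollary 2.** *Fix $k$ and $b$. Let $P$ be a Bayesian network with known graph, whose moral graph has treewidth at most $k$ and whose variables take at most $b$ values. Under the missingness assumption of Theorem 1, a circuit within $C\varepsilon$ of $P$ can be learned in polynomial time.*

*Proof.* We use recursive conditioning [6]. Find at most $k+1$ variables whose removal leaves components of at most half the size. Create a sum over their joint values. Below each value, place the product of its indicators and of recursively built circuits for the components. With $d$ variables there are $O(\log d)$ levels, so the size is $d^{O((k+1)\log b)}$. The structure is tree-shaped and uniformly deterministic, and it represents $P$ by the global Markov property. Apply Theorem 1. □

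This includes tree-augmented naive Bayes models over bounded domains, with arbitrary parameters.

## 5 Conclusion

For tree-shaped deterministic circuits of known and correct structure, the worst-case cost of non-ignorable training data is proportional to the fraction of incomplete records, and a polynomial-time algorithm attains it.

The result has limits. The constants and the degree of the polynomial are large, so the algorithm is not yet practical. It ignores the observed parts of incomplete records, and particular mechanisms may allow smaller error.

Two of the assumptions cannot simply be dropped. Allowing misspecification of size $\varepsilon$ meets the lower bound of [1]. Also, $\varepsilon$ must count records rather than entries: if each bit may be hidden with probability $\varepsilon$, products with means $(1\pm\varepsilon)/2$ can yield identical observations. Unknown structures, and general circuits with shared nodes, remain open.

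## Proof of Theorem 2

We smooth $1_{\{h<0\}}$ by randomly resampling subtrees, and then remove its components of high order. The difficulty is to control the removed part under every weight $|h'|^k$. We first reduce these weights to hitting events, and then study the resampling semigroup at complex times.

For a nonempty set $B$ of nodes, let $\mathrm{hit}(B)$ be the event that the trace meets $B$, and let $U_B=U(\,\cdot\mid\mathrm{hit}(B))$. The next proof uses the first-hit argument of Benjamini, Pemantle and Peres [2].

**Lemma 3.** *Let $0\le F\le1$.*

*(a) If $U(F\mid c)\ge1/5$ for all $c\in B$, then $U(\mathrm{hit}(B))\le50\,U(F)$.*

*(b) If $U(F\mid c)\le\theta$ for all $c\in B$, then $U_B(F)\le2\sqrt\theta$.*

*Proof.* Keep only the topmost nodes of $B$, ordered from left to right. Given $c\in x$, the earlier and the later nodes of $B\cap x$ are independent, since they lie in different subtrees hanging off the path to $c$.

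Let $\alpha_c$ be the probability, given $c\in x$, that $c$ is the first node of $B\cap x$. Put $Z=\sum_{c\in B}\alpha_c1_c$, so that $U(Z)=U(\mathrm{hit}(B))$. For $c\le c'$, independence gives $\alpha_cU(1_c1_{c'})=U(c\text{ is first},\,c'\in x)$. Summing, $U(Z^2)\le2U(Z)$. In case (a),

$$U(Z)/5\le U(FZ)\le\sqrt{2U(F)U(Z)},$$

which proves the claim.

For (b), let $Z_c=\sum_{c'\ge c}\alpha_{c'}1_{c'}$. For $a>0$, independence gives

$$U(\mathrm{hit}(B),Z\le a)=\sum_cU(c\text{ is first},Z_c\le a)=U\Big(\sum_c\alpha_c1_c1_{\{Z_c\le a\}}\Big)\le a\,U(\mathrm{hit}(B)).$$

Thus $U_B(F)\le a+U_B(FZ)/a\le a+\theta/a$. Optimize over $a$. □

The next lemma is a distribution function inequality in the style of Burkholder [4].

**Lemma 4.** *Let $h$ be a linear statistic and $k\in\{1,2\}$. If $0\le F\le1$ and $U_B(F)\le\theta\le1$ for all $B$, then*

$$U(|h|^kF)\lesssim\theta\,(1+\log(1/\theta))^2\,U(|h|^k).$$

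*If instead $F\ge0$, $p>1$ and $U_B(F^p)\le1$ for all $B$, then $U(|h|^kF)\lesssim(p/(p-1))^3\,U(|h|^k)$.*

*Proof.* Fix $s>0$. Call a node $c$ *bad* if $U(|h|>s\mid c)>1/5$, and *good* otherwise. By Lemma 3(a), the trace meets a bad node with probability at most $50\,U(|h|>s)$. We claim that, for integers $j\ge0$,

$$U\big(|h|>6(j+1)s,\ \text{no bad node}\big)\le2\cdot4^{-j}\,U(|h|>s). \tag{11}$$

Generate the trace depth-first, pausing at each sum node and at the end. At a pause at $v$, split $h$ into its past and future terms. Given $v\in x$, the future is independent of the history. If $v$ is good, some value $y_v$ of the past satisfies $U(|y_v+\text{future}|>s\mid v)\le1/5$. Put $X=\text{past}-y_v$ at such a pause, and $X=h$ at the end. At all these times,

$$U(|h-X|>s\mid\text{history})\le1/5. \tag{12}$$

Given a good $v$, it follows that $|X|\le2s$ at $v$ with probability at least $3/5$. In particular, if the root is good, the initial value of $X$ has absolute value at most $2s$, since it is deterministic.

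The choice $e$ made at $v$ determines the next pause and the increment $X'-X$. Suppose that no bad node occurs in this step. Given $e\in x$, the events $|X|\le2s$, $|h|\le s$ and $|h-X'|\le s$ hold together with probability at least $1/5$. Hence $|X'-X|\le4s$.

Kill the process when it meets a bad node. Let $\tau_0$ be the first pause with $|X|>2s$. Let $\tau_{i+1}$ be the first pause after $\tau_i$ with $|X-X_{\tau_i}|>2s$. By (12), $U(\tau_0<\infty)\le\frac54U(|h|>s)$. Applying (12) at both $\tau_i$ and $\tau_{i+1}$ gives $U(\tau_{i+1}<\infty\mid\tau_i<\infty)\le1/4$. By the bound on the increments, the event in (11) forces $\tau_j<\infty$. This proves (11).

With $M=6(j+1)$, we obtain

$$U(F1_{\{|h|>Ms\}})\le(50\theta+2\cdot4^{-j})\,U(|h|>s).$$

Integrate against $kM^ks^{k-1}ds$ and take $j=\lceil\log_4(1/\theta)\rceil$. This proves the first assertion. For the second, apply the first to $1_{\{F>t\}}$ with $\theta=\min(1,t^{-p})$, and integrate over $t$. □

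**The resampling semigroup.** View the trace as a function of independent choices made at all the sum nodes. Let $E_c$ average over the choices in the subtree rooted at $c$. These operators are commuting orthogonal projections, and they preserve functions of the trace. Explicitly, $E_cf(x)$ is the mean of $f(x^c)$, where $x^c$ is $x$ with the subtree at $c$ resampled, and $x^c=x$ if $c\notin x$. For $x\sim U$, the pair $(x,x^c)$ is exchangeable. Put

$$L=\frac1D\sum_c(I-E_c).$$

For real $t\ge0$, the operator $e^{-tL}=\prod_c\big(e^{-t/D}I+(1-e^{-t/D})E_c\big)$ is a symmetric Markov operator.

Let $\Pi_A=\prod_{c\in A}(I-E_c)\prod_{c\notin A}E_c$. These projections sum to $I$, and $L=\sum_A(|A|/D)\Pi_A$. Since $E_{c'}(I-E_c)=0$ when $c'$ is the parent of $c$, only rooted subtrees $A$ contribute.

Suppose that $|f|\le1$. Then $|\Pi_Af|\le2^{|A|}$, and $\Pi_Af(x)$ depends only on the choices made at the sum nodes of $A\cap x$. So $\Pi_Af$ is a combination of at most $2^{|A|}$ indicators of rooted subtrees with at most $2|A|$ nodes, with coefficients bounded by $2^{|A|}$. Counting the sets $A$, we conclude that

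$$\sum_{|A|\le j}a_A\Pi_Af\ \text{ has order }O(j)\text{ whenever all }|a_A|\le1. \tag{13}$$

The key estimate concerns imaginary times. We prove it by tracking a weighted norm, as in the method of Davies [7]. What matters is that the exponent $2/3$ is smaller than 1.

**Lemma 5.** *If $|f|\le1$, then $U_B(|e^{-iyL}f|^2)\le\exp(3|y|^{2/3})$ for all $B$ and all real $y$.*

*Proof.* Fix $\kappa>0$. Mark each node $c$ with probability $m_c$, independently of the other nodes and of the trace. Define these probabilities from the leaves up. Let $a_c$ be the probability, given $c\in x$, that $x$ contains a marked strict descendant of $c$. Set $m_c=1$ for $c\in B$, and $m_c=\min(1,a_c/(\kappa D))$ otherwise. Put

$$\omega(x)=1-\prod_{c\in x}(1-m_c)\ \ge\ 1_{\mathrm{hit}(B)}(x).$$

Given $c\in x$, compare the probability of meeting a mark in the subtree of $c$ with that of meeting $B$ there. We claim that the first is at most $(1+1/(\kappa D))^j$ times the second, where $j$ is the depth of that subtree. For $c\in B$ both equal 1.

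For $c\notin B$, suppose that a ratio bound $\gamma\ge1$ holds for the children. It passes to $a_c$ at a sum node by linearity. It passes at a product node because $1-(1-\gamma p)(1-\gamma q)\le\gamma(p+q-pq)$; the case $\gamma\max(p,q)\ge1$ is trivial. Marking $c$ adds at most $a_c/(\kappa D)$. This proves the claim, so

$$U(\omega)\le e^{1/\kappa}\,U(\mathrm{hit}(B)). \tag{14}$$

Next, for each fixed $x$,

$$\sum_c\mathbb E(\omega(x)-\omega(x^c))_+\le D\,\omega(x),\qquad\sum_c\mathbb E(\omega(x^c)-\omega(x))_+\le\kappa D\,\omega(x). \tag{15}$$

For the first bound, resampling at $c$ can remove all the marks of $x$ only if they all lie below $c$. For a nonempty set of marks, at most $D$ nodes have this property.

For the second bound, independence of the marks shows that the sum is at most $(1-\omega(x))\sum_{c\in x}a_c$. This vanishes if $\omega(x)=1$. Otherwise $a_c=\kappa Dm_c$ for all $c\in x$. Moreover, $(1-\omega(x))\sum_{c\in x}m_c$ is at most the probability that $x$ has exactly one mark, which is at most $\omega(x)$.

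Let $G=e^{-iyL}f$. Differentiating and using exchangeability,

$$\Big|\frac d{dy}U(\omega|G|^2)\Big|=\frac1D\Big|\sum_c\mathbb E\big[(\omega(x)-\omega(x^c))\,\mathrm{Im}\big(\overline{G(x)}G(x^c)\big)\big]\Big|\le\frac2D\sum_c\mathbb E\big[(\omega(x)-\omega(x^c))_+|G(x)||G(x^c)|\big].$$

Use $2|G(x)||G(x^c)|\le\sqrt\kappa\,|G(x)|^2+|G(x^c)|^2/\sqrt\kappa$, exchange $x$ and $x^c$ in the second term, and apply (15). The derivative is at most $2\sqrt\kappa\,U(\omega|G|^2)$ in absolute value. By Grönwall's inequality and (14),

$$U_B(|G|^2)\le\exp(2\sqrt\kappa\,|y|+1/\kappa).$$

Take $\kappa=|y|^{-2/3}$. The case $y=0$ is trivial. □

**Complex times.** Now let $f=1_{\{h<0\}}$ and $G(z)=e^{-zL}f$. We interpolate as in Stein [17]. The function $G(z)\exp(-3z^{2/3})$ is bounded and continuous for $\mathrm{Re}\,z\ge0$, and analytic for $\mathrm{Re}\,z>0$. Its supremum norm is at most 1 on the positive real axis. On the imaginary axis we have $\mathrm{Re}\,z^{2/3}=|z|^{2/3}/2$, so its $L^2(U_B)$ norm is at most 1 by Lemma 5. The three-lines theorem for $L^p$ norms, in the variable $\log z$, gives

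$$\|G(z)\|_{L^{2/\nu}(U_B)}\le\exp(3|z|^{2/3}),$$

where $\nu$ is $|\arg z|$ as a fraction of a right angle.

Fix $\sigma=1/80$ and let $z=\sigma+iy$ with $y\neq0$. Then $1/(1-\nu)\lesssim1+|y|$. Apply the second part of Lemma 4 to a multiple of $|G(z)|^2$, with $p=1/\nu$. For every linear statistic $h'$ and $k\in\{1,2\}$,

$$U(|h'|^k|G(z)|^2)\lesssim(1+|y|)^3\exp(6|z|^{2/3})\,U(|h'|^k). \tag{16}$$

**Removing high orders.** We use a cutoff of Ingham's type [12]. Let $W=\sum_{j\ge1}j^{-4/3}W_j$, where the $W_j$ are independent and uniform on $[0,1]$. Then $0\le W<4$. For $\mathrm{Re}\,z\ge0$, the Laplace transform $\Phi(z)=\mathbb E e^{-zW}$ satisfies

$$|\Phi(z)|\le\prod_j\min\big(1,2j^{4/3}/|z|\big)\lesssim\exp(-c_1|z|^{3/4})$$

for an absolute $c_1>0$. For a constant $K_0$, define

$$b=G(2\sigma),\qquad g=\sum_A\Pr\big(W>|A|/D-K_0\big)\,e^{-2\sigma|A|/D}\,\Pi_Af,\qquad r=b-g .$$

Only sets with $|A|\le(K_0+4)D$ contribute to $g$. By (13), $g$ has order $KD$, where $K$ depends only on $K_0$.

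Laplace inversion of the distribution function of $W$, applied to each component, gives

$$r=\frac1{2\pi}\int_{\mathbb R}e^{-zK_0}\,\frac{\Phi(z)}z\,G(2\sigma-z)\,dy,\qquad z=\sigma+iy,$$

where $\pi$ now denotes the usual constant. Note that $2\sigma-z=\sigma-iy$. Apply Minkowski's inequality and (16). The resulting integral converges because $3/4>2/3$, so

$$U(|h'|^kr^2)\lesssim e^{-2\sigma K_0}\,U(|h'|^k).$$

Choose the absolute constant $K_0$ so that the left-hand side is at most $10^{-4}U(|h'|^k)$. Since $0\le b\le1$, we have $g^2\le2+2r^2$, and (3) follows.

It remains to prove (2). For each level of the tree, let $E$ be the product of the $E_c$ over that level. A node indicator is affected by at most one of these $E_c$. Hence the sum of $(I-E_c)h$ over the level equals $h-Eh$, whose $L^1(U)$ norm is at most $2U(|h|)$. There are at most $D$ levels, so $U(|Lh|)\le2U(|h|)$. As $e^{-tL}$ contracts $L^1(U)$,

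$$U(|h-e^{-2\sigma L}h|)\le4\sigma\,U(|h|)=U(|h|)/20 .$$

Since $0\le b\le1$ and $f=1_{\{h<0\}}$, we have $|h||b-f|=h(b-f)$. By symmetry of the semigroup,

$$U(|h||b-f|)=U\big((e^{-2\sigma L}h-h)f\big)\le U(|h|)/20 .$$

Finally, $|g^2-f|\le2|b-f|+2|r|+r^2$. By Cauchy–Schwarz,

$$U(|h||g^2-f|)\le(0.1+0.02+0.0001)\,U(|h|)\le\tfrac18U(|h|).\qquad\square$$
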